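# ON THE LIGHTEST POSSIBLE TAILS OF UNBIASED CORRELOGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relay correlogram gives an unbiased estimator of the correlation $\rho(h)$ of a stationary Gaussian process with zero mean and unit variance, and this estimator is known to be sub-Gaussian. We ask how much lighter the tails can be for an estimator that uses the same window $[0,T+h]$ and is unbiased for all such processes. For time averages of a function of $(Z(t),Z(t+h))$, the Gaussian order cannot be improved. For general estimators it can be improved for every $T>0$. If $T\geqslant17h$, the critical exponent is exactly four: a tail bound $2e^{-cx^p}$, uniform in the process, is attainable for every $p<4$ and for no $p>4$. For shorter windows we bound the critical exponent from both sides. No window admits a bounded unbiased estimator.

**Key words.** relay correlogram, unbiased estimator, sub-Gaussian random variable, stationary Gaussian process, all-pass filter, sublevel set

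## 1. Introduction

Let $\mathcal G$ be the class of stationary Gaussian processes $Z=\{Z(t),\,t\geqslant0\}$ with continuous paths that are *standard*, that is, have zero mean and unit variance. Fix $h>0$ and $T>0$, and put $L=T+h$. We wish to estimate $\rho(h)=\mathbf EZ(0)Z(h)$ from one path observed on $[0,L]$. Two classical unbiased estimators are the ordinary correlogram and the normalized relay correlogram,

$$
\frac1T\int_0^TZ(t)Z(t+h)\,dt
\qquad\text{and}\qquad
\Psi^r(Z)=\sqrt{\frac\pi2}\,\frac1T\int_0^TZ(t)\operatorname{sign}Z(t+h)\,dt .
$$

The first is a Gaussian quadratic form, and in general its tails are exponential. Castellucci [2] showed that the second, once centered, is sub-Gaussian. Giuliano, Ordóñez Cabrera, and Volodin [1, Theorem 2.1] improved the constant. In our normalization their result gives the following.

**Theorem 1.1** (see [1]). *For all $Z\in\mathcal G$ and $x>0$,*
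$$
\mathbf P\bigl(|\Psi^r(Z)-\rho(h)|\geqslant x\bigr)\leqslant2e^{-x^2/(4\pi)} .
$$

Thus replacing one factor by its sign raises the power of $x$ from one to two, with no bias and no assumption on the spectrum. We study how far this power can be raised under the same conditions.

**Definition 1.1.** A Borel function $\Psi\colon C[0,L]\to\mathbf R$ is an *unbiased estimator* if $\mathbf E|\Psi(Z)|<\infty$ and $\mathbf E\Psi(Z)=\rho(h)$ for all $Z\in\mathcal G$. It *has tail exponent* $p\geqslant1$ if, for some $c>0$,
$$
\mathbf P\bigl(|\Psi(Z)-\rho(h)|\geqslant x\bigr)\leqslant2e^{-cx^p}\qquad\text{for all }Z\in\mathcal G,\ x>0. \tag{1.1}
$$
The *critical exponent* $p^*(T,h)$ is the supremum of the tail exponents of all unbiased estimators.

Unbiasedness is essential here. Any estimator can be truncated to $[-1,1]$, but the resulting bias is not reduced by averaging over independent records.

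**Definition 1.2.** A *two-point correlogram* is an estimator
$$
\Psi(z)=\frac1T\int_0^TF(z(t),z(t+h))\,dt,
$$
where $F$ is Borel and locally bounded, $\sup\mathbf E|F(\xi,\eta)|<\infty$, and $\mathbf EF(\xi,\eta)=\mathbf E\xi\eta$. Here $(\xi,\eta)$ ranges over all jointly normal pairs with standard marginals.

Both classical estimators are of this kind. We prove that the exponent $2$ in Theorem 1.1 is optimal among two-point correlograms. Nevertheless, $p^*(T,h)>2$ for every $T>0$, and $p^*(T,h)=4$ for $T\geqslant17h$.

Earlier work on unbiased estimation of a Gaussian correlation is mainly concerned with variance. See [3] for the relay correlogram, [4] for a class of unbiased estimators in the bivariate model with known variances, and [5] for an account of the nonexistence of minimum variance unbiased estimators in that model. From sufficiently many *independent* pairs one can form the unbiased estimator of Olkin and Pratt [6], which is bounded. Corollary 2.2 shows that it has no counterpart for a single path. Merhav [7] bounded exponential moments of the squared error from below by a change of measure. We know of no earlier unbiased estimator satisfying (1.1) with $p>2$, and of no earlier finite bound on $p^*$.

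Several of our tools are classical. Analytic continuation of the identity expressing unbiasedness is standard for exponential families [8]. The constructions use Bussgang's identity [9] and the fact that reflecting zeros of a filter in the unit circle preserves the output spectrum [10]. They also use sublevel set estimates of van der Corput type [11], [12], whose polynomial cases we prove below.

## 2. Main results

We write $|x|$ for the Euclidean norm. The letters $C,c$ denote positive constants whose values may change from line to line.

Let $k\leqslant N$ be positive integers and $0<\alpha\leqslant1$. A *$(k,N)$-kernel of order $\alpha$* is a continuous function $F\colon\mathbf R^{N+1}\to\mathbf R$ such that
$$
|F(x)|\leqslant C(1+|x|)^\alpha,\qquad \mathbf EF(X_0,\dots,X_N)=\mathbf EX_0X_k
$$
for every standard stationary Gaussian sequence $(X_i)_{i\in\mathbf Z}$. The construction of estimators reduces to that of kernels of small order.

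**Proposition 2.1.** *Let $F$ be a $(k,N)$-kernel of order $\alpha$, let $\delta=h/k$, and suppose that $T'=L-N\delta\geqslant0$. Then*
$$
\Psi(z)=\frac1{T'}\int_0^{T'}F\bigl(z(t),z(t+\delta),\dots,z(t+N\delta)\bigr)\,dt \tag{2.1}
$$
*is unbiased and satisfies* (1.1) *with $p=2/\alpha$ and with $c$ depending only on $F$. For $T'=0$ the average means the value at $t=0$.*

*Proof.* Unbiasedness follows from Fubini's theorem. Let $X=(Z(i\delta))_{0\leqslant i\leqslant N}$. By Jensen's inequality and stationarity,
$$
\mathbf E\exp\{c|\Psi(Z)-\rho(h)|^p\}\leqslant\mathbf E\exp\{c|F(X)-\rho(h)|^p\}\leqslant\mathbf E\exp\{cC(1+|X|^2)\}.
$$
The coordinates of $X$ are standard normal. By Hölder's inequality, the right-hand side is at most $2$ for some $c>0$ depending only on $C$ and $N$. Markov's inequality gives (1.1). Proposition 2.1 is proved.

For every even $k$, Propositions 4.1 and 4.2 provide

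- a $(k,N)$-kernel of order $\bigl(1+\sqrt{1+8k/N}\bigr)/4$ for each $N>k$;
- a $(k,18k)$-kernel of order $1/2+1/(4k)$.

Taking $k$ large, with $N=\lfloor kL/h\rfloor$ in the first case, we obtain the following theorem.

**Theorem 2.1.** (a) *For every $T>0$ and $1\leqslant p<8/\bigl(1+\sqrt{1+8h/L}\bigr)$, there is an unbiased estimator with tail exponent $p$.*

(b) *For $T\geqslant17h$ and $1\leqslant p<4$, there is an unbiased estimator with tail exponent $p$, and the constant in* (1.1) *depends only on $p$.*

For example, if $T\geqslant h/2$, the four values $Z(0),Z(h/2),Z(h),Z(3h/2)$ already give the exponent $8/(1+\sqrt{19/3})>2.27$. For a fixed kernel and an ergodic $Z$, the estimator (2.1) is strongly consistent as $T\to\infty$, by the ergodic theorem.

The lower bounds hold at one fixed process, the Ornstein–Uhlenbeck process $Z_0\in\mathcal G$ with correlation function $e^{-|t|}$.

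**Theorem 2.2.** *For all $T,h>0$ there is $\sigma_0=\sigma_0(T,h)>0$ such that every unbiased estimator $\Psi$ has the following properties:*

(a) $\mathbf E\exp\{|\Psi(Z_0)/\sigma_0|^4\}=\infty$;

(b) $\mathbf E\exp\{|\Psi(Z_0)/\sigma|^p\}=\infty$ *for all $\sigma>0$ and $p>2+2T/h$;*

(c) *if $\Psi$ is a two-point correlogram, then* $\mathbf E\exp\{|\Psi(Z_0)/\sigma_0|^2\}=\infty$.

A bound (1.1) makes $\mathbf E\exp\{|\Psi(Z_0)/\sigma|^{q}\}$ finite for all $\sigma>0$ and $0<q<p$. Hence no two-point correlogram has a tail exponent greater than $2$, and the two theorems together give the following.

**Corollary 2.1.** *If $T\geqslant17h$, then $p^*(T,h)=4$. For every $T>0$,*
$$
2<\frac8{1+\sqrt{1+8h/(T+h)}}\leqslant p^*(T,h)\leqslant\min\Bigl\{4,\ 2+\frac{2T}h\Bigr\}.
$$

As $T/h\to0$, the lower bound is $2+(2/3+o(1))T/h$. So for short windows the possible gain over the exponent of Theorem 1.1 is of exact order $T/h$.

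**Corollary 2.2.** *There is no bounded unbiased estimator, even if it may use auxiliary randomness of a fixed law, independent of $Z$.*

*Proof.* Averaging over the auxiliary randomness would give a bounded unbiased estimator in the sense of Definition 1.1, contrary to Theorem 2.2(a). Corollary 2.2 is proved.

In particular, no correlator with finitely many output values is unbiased on $\mathcal G$, with or without dithering.

*Remark 2.1.* We do not determine $p^*$ for $T<17h$, nor whether the exponent $4$ itself is attained. The number $17$ has not been optimized.

## 3. Technicalities

For the lower bounds we integrate an estimator against a mixture of Gaussian densities with complex variances. For $\operatorname{Re}v>0$, put $\varphi_v(x)=(2\pi v)^{-1/2}e^{-x^2/(2v)}$, with the principal square root. Fix a smooth probability density $\chi$ with compact support in $(1,2)$. For $b,x\in\mathbf R^3$ and $0\leqslant\gamma\leqslant2$, define
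$$
H_b(x)=\int_1^2\chi(\theta)\prod_{j=1}^3\varphi_{1+i\theta b_j}(x_j)\,d\theta,\qquad
I_\gamma(b)=\int_{\mathbf R^3}(1+|x|)^\gamma|H_b(x)|\,dx .
$$
Note that $|H_b|\leqslant(2\pi)^{-3/2}$.

**Lemma 3.1.** *Let $|b_1|\geqslant|b_2|\geqslant|b_3|$ and $R\geqslant\max\{2,|b_1|\}$. Then, with an absolute constant $C$,*

(a) $I_\gamma(b)\leqslant CR^{\gamma+1/2}$ *if* $|b_3|\geqslant1$;

(b) $I_\gamma(b)\leqslant CR^\gamma(1+|b_3|)^{1/2}\ln R$;

(c) $I_1(b)\leqslant CR$ *if* $b=(R,-R,0)$.

*Proof.* Put $m_j=\max\{1,|b_j|\}$, $J=\{j\colon|b_j|\geqslant1\}$, and $Q=\sum_{j\in J}x_j^2/b_j$. For $j\in J$,
$$
\varphi_{1+i\theta b_j}(x_j)=\frac{e^{ix_j^2/(2\theta b_j)}}{\sqrt{2\pi(1+i\theta b_j)}}\exp\Bigl\{-\frac{(x_j/b_j)^2}{2(\theta^2-i\theta/b_j)}\Bigr\},
\qquad \operatorname{Re}\frac1{\theta^2-i\theta/b_j}\geqslant\frac15 .
$$
For $j\notin J$ we have $\operatorname{Re}(1+i\theta b_j)^{-1}\geqslant1/5$. So the integrand defining $H_b$ is $e^{iQ/(2\theta)}$ times a function which, together with its first two $\theta$-derivatives, is bounded by $C(m_1m_2m_3)^{-1/2}\exp\{-c\sum x_j^2/m_j^2\}$. Integrating by parts twice in the variable $1/\theta$ when $|Q|\geqslant1$, we get
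$$
|H_b(x)|\leqslant\frac{C\exp\{-c\sum x_j^2/m_j^2\}}{(m_1m_2m_3)^{1/2}(1+Q^2)} .
$$
Substitute $x_j=\sqrt{m_j}\,v_j$. Then $Q=\sum_{j\in J}v_j^2\operatorname{sign}b_j$, and
$$
I_\gamma(b)\leqslant C\int\frac{(1+\sqrt R\,|v|)^\gamma\, e^{-c\sum v_j^2/m_j}}{1+Q^2}\,dv
\leqslant CR^\gamma\int\frac{e^{-c\sum v_j^2/m_j}}{1+Q^2}\,dv . \tag{3.1}
$$
In the last step we used $|v|^2\leqslant R\sum v_j^2/m_j$ and decreased $c$.

(a) Two of the three signs in $Q$ agree. In polar coordinates, the integral of $(1+Q^2)^{-1}$ over the corresponding two variables is at most $\pi^2$. The third variable contributes at most $C\sqrt R$.

(b) It suffices to show that, for fixed $v_3$, integration over $(v_1,v_2)$ in the last integral of (3.1) contributes at most $C\ln R$. The variable $v_3$ then contributes $C\sqrt{m_3}$.

If $2\notin J$, then $m_2=1$ and either $Q=\pm v_1^2$ or $m_1=1$, so the contribution is bounded. It is also bounded if $2\in J$ and $b_1b_2>0$, as in (a). In the remaining case a rotation of the plane gives $Q=2w_1w_2+a$, where $a$ depends only on $v_3$. Integrating first in $w_2$, we obtain the bound
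$$
C\int_{\mathbf R}\min\{\sqrt R,\,|w_1|^{-1}\}\,e^{-cw_1^2/R}\,dw_1\leqslant C\ln R .
$$

(c) Here $Q=2w_1w_2$ and $m_3=1$. In the first integral of (3.1), use $|v|\leqslant|w_1|+|w_2|+|v_3|$. As in (b), the terms $1+\sqrt R\,|v_3|$ contribute at most $C\sqrt R\ln R$. Since $\int|w_1|(1+4w_1^2w_2^2)^{-1}dw_2\leqslant\pi/2$, the term $\sqrt R\,|w_1|$ contributes at most $CR$. The same holds for $\sqrt R\,|w_2|$. Lemma 3.1 is proved.

We recall two standard facts on Gaussian measures (see [13]). First, the Cameron–Martin space $\mathcal H$ of $Z_0$ on $[0,L]$ consists of the absolutely continuous functions $f$ with $f'\in L^2$, and
$$
\|f\|_{\mathcal H}^2=f(0)^2+\frac12\int_0^L(f'+f)^2\,dt . \tag{3.2}
$$
Second, if $e_1,e_2,e_3$ are orthonormal in $\mathcal H$, then $Z_0=Z'+\sum\xi_je_j$, where $\xi$ is a standard normal vector independent of the continuous centered Gaussian process $Z'$.

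Let $V\subset\mathcal H$ be a three-dimensional subspace, and let $K\in V\otimes V$ be symmetric. Regarded as an operator on $V$, it can be diagonalized:
$$
K(t,s)=\sum_{j=1}^3b_je_j(t)e_j(s),\qquad|b_1|\geqslant|b_2|\geqslant|b_3| ,
$$
with orthonormal $e_j$. For real $y$ with $|yb_1|<1$, put
$$
Z_y=Z'+\sum_{j=1}^3\sqrt{1+yb_j}\,\xi_je_j .
$$
This is a continuous centered Gaussian process on $[0,L]$ with covariance $e^{-|t-s|}+yK(t,s)$.

**Proposition 3.1.** *Let $\Psi$ be a Borel function on $C[0,L]$. Suppose that, for all sufficiently small real $y$, the variable $\Psi(Z_y)$ is integrable and $\mathbf E\Psi(Z_y)=e^{-h}+\beta y$. Then, for all $p\geqslant1$ and $\sigma>0$,*
$$
|\beta|\leqslant\sigma I_{2/p}(b)+\sigma\,\mathbf E\exp\{|\Psi(Z_0)/\sigma|^p\}. \tag{3.3}
$$

*Proof.* Denote the last expectation by $\mathcal E$ and assume that it is finite. The function $\psi(x)=\mathbf E\Psi(Z'+\sum x_je_j)$ is defined for almost all $x\in\mathbf R^3$. Put
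$$
\psi_1(x)=\exp\{|\psi(x)/\sigma|^p-|x|^2/2\}.
$$
By Jensen's inequality, $\int\psi_1\,dx\leqslant(2\pi)^{3/2}\mathcal E$. If $v=|\psi(x)/\sigma|^p$ exceeds $(1+|x|)^2$, then $|\psi(x)|/\sigma\leqslant v\leqslant e^{v/2}\leqslant\psi_1(x)$. Hence, almost everywhere,
$$
|\psi(x)|\leqslant\sigma(1+|x|)^{2/p}+\sigma\psi_1(x). \tag{3.4}
$$

By Fubini's theorem, for small real $y$,
$$
\int_{\mathbf R^3}\psi(x)\prod_{j=1}^3\varphi_{1+yb_j}(x_j)\,dx=e^{-h}+\beta y . \tag{3.5}
$$
On each compact subset of the strip $|b_1\operatorname{Re}y|<1$, the product in (3.5) is bounded by $Ce^{-c|x|^2}$. By (3.4), the left-hand side is holomorphic in the strip, so (3.5) holds there. Put $y=i\theta$ and integrate against $\chi$:
$$
\int\psi H_b\,dx=e^{-h}+i\beta\int_1^2\theta\chi(\theta)\,d\theta .
$$
The right-hand side has modulus at least $|\beta|$. Bounding the left-hand side by means of (3.4) and $|H_b|\leqslant(2\pi)^{-3/2}$ gives (3.3). Proposition 3.1 is proved.

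For the constructions we need to know that a polynomial with a large derivative is rarely small. Below, $\operatorname{mes}$ denotes Lebesgue measure.

**Lemma 3.2.** *Let $u$ be a real polynomial of degree at most $d$, and let $\lambda,M,\Lambda>0$.*

(a) *If $u$ has one variable, then*
$$
\operatorname{mes}\{|u|\leqslant1,\ |u'|\geqslant\lambda\}\leqslant\frac{2d}\lambda,\qquad
\operatorname{mes}\{|u|\leqslant1,\ |u''|\geqslant\lambda\}\leqslant\frac{4d}{\sqrt\lambda}.
$$

(b) *If $u=u(s,t)$ and $|u_{tt}|\leqslant\Lambda$ on $[0,1]^2$, then*
$$
\operatorname{mes}\{(s,t)\in[0,1]^2\colon|u|\leqslant1,\ |u_{st}|\geqslant M\}\leqslant C_d\Bigl(M^{-2/3}+\frac{\sqrt\Lambda}M\Bigr).
$$

*Proof.* (a) A nonconstant $u$ takes each value at most $d$ times, so $\int_{\{|u|\leqslant1\}}|u'|\leqslant2d$. This gives the first bound. For the second, split the set according to whether $|u'|\geqslant\sqrt\lambda$. Then apply the first bound, with threshold $\sqrt\lambda$, to $u$ and to $u'/\sqrt\lambda$.

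(b) By (a) and Fubini's theorem, the part of the set where $|u_{ss}|\geqslant M^2/(2\Lambda)$ has measure at most $C_d\sqrt\Lambda/M$. Likewise, the part where $\max\{|u_s|,|u_t|\}\geqslant M^{2/3}$ has measure at most $4dM^{-2/3}$.

On the remaining part $E$, the map $\nabla u$ takes values in a square of area $4M^{4/3}$, and its Jacobian satisfies $|u_{ss}u_{tt}-u_{st}^2|\geqslant M^2/2$. By Bézout's theorem, each point has at most $d^2$ preimages at which the Jacobian is nonzero. The area formula gives $(M^2/2)\operatorname{mes}E\leqslant4d^2M^{4/3}$. Lemma 3.2 is proved.

## 4. Proof of the main results

*Proof of Theorem 2.2.* Constants in this proof depend only on $T$ and $h$. We write $\mathcal E$ for the expectation in the assertion being proved and suppose that it is finite.

For (a) and (b) we take $K(t,s)=q(t-s)$, where $q$ is smooth and even and $q(0)=0$. Then $e^{-|t|}+yq(t)$ is continuous and positive definite on $[-L,L]$ for small $y$, since it gives the covariance of $Z_y$. Krein's theorem [14] states that such a function extends to a continuous positive definite function on $\mathbf R$. The real part of the extension is a correlation function equal to $1-O(|t|)$ near zero. By Kolmogorov's continuity criterion, it belongs to a process in $\mathcal G$. The restriction of that process to $[0,L]$ has the law of $Z_y$. Therefore Proposition 3.1 applies with $\beta=q(h)$.

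(a) Let $\omega=\pi/h$ and $q(t)=\lambda(1-\cos\omega t)$, with $\lambda$ large. Then
$$
K(t,s)=\lambda(1-\cos\omega t\cos\omega s-\sin\omega t\sin\omega s).
$$
The functions $1,\cos\omega t,\sin\omega t$ are linearly independent, so the $b_j$ are fixed nonzero multiples of $\lambda$. By (3.3) with $p=4$ and Lemma 3.1(a) with $\gamma=1/2$,
$$
2\lambda\leqslant C\sigma_0\lambda+\sigma_0\mathcal E .
$$
If $\sigma_0\leqslant1/C$, this fails as $\lambda\to\infty$.

(b) Let $q(t)=\cosh\kappa t-1$, with $\kappa\geqslant1$. Then
$$
K(t,s)=\tfrac12\bigl(e^{\kappa t}e^{-\kappa s}+e^{-\kappa t}e^{\kappa s}\bigr)-1,\qquad V=\operatorname{span}\{e^{\kappa t},e^{-\kappa t},1\}.
$$
By (3.2), we may take $R=C\kappa^2e^{\kappa L}$ in Lemma 3.1. A unit vector of $V$ orthogonal to both exponentials is mapped by $K$ to a vector of norm at most $\|1\|_{\mathcal H}^2$. Hence $|b_3|\leqslant\|1\|_{\mathcal H}^2$ for all $\kappa$. By (3.3) and Lemma 3.1(b),
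$$
\cosh\kappa h-1\leqslant C\sigma\kappa\,(\kappa^2e^{\kappa L})^{2/p}+\sigma\mathcal E .
$$
Since $2L/p<h$, this fails as $\kappa\to\infty$.

(c) Choose a smooth $f$ with compact support in $(0,\min\{T,h\})$ and $\|f\|_{\mathcal H}=1$. By (3.2), $f$ and $f(\cdot-h)$ are orthonormal. Let $V$ be any three-dimensional subspace containing them, and put
$$
K(t,s)=\lambda\bigl(f(t)f(s-h)+f(t-h)f(s)\bigr),\qquad\lambda\geqslant2 .
$$
Then $b=(\lambda,-\lambda,0)$, $K(t,t)=0$, and $K(t,t+h)=\lambda f(t)^2$.

The process $Z_y$ need not be stationary, but each pair $(Z_y(t),Z_y(t+h))$ has standard normal marginals. By Definition 1.2 and Fubini's theorem, Proposition 3.1 applies with $\beta=\lambda T^{-1}\int f^2\,dt$. By (3.3) with $p=2$ and Lemma 3.1(c),
$$
c\lambda\leqslant C\sigma_0\lambda+\sigma_0\mathcal E .
$$
For sufficiently small $\sigma_0$, this fails as $\lambda\to\infty$. Theorem 2.2 is proved.

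It remains to construct the kernels. From now on, $X$ is an arbitrary standard stationary Gaussian sequence, or the block of it on which a function depends, and $\rho_i=\mathbf EX_0X_i$. Fix a Lipschitz function $g$, vanishing outside $[-1,1]$, with $\mathbf EX_0g(X_0)=1$. Since $\mathbf E[X_i\mid X_0]=\rho_iX_0$, we have Bussgang's identity
$$
\mathbf EX_ig(X_0)=\rho_i . \tag{4.1}
$$

Let $\ell_Y(v)=\max\{-Y,\min\{v,Y\}\}$ and $f_Y=\ell_{2Y}-\ell_Y$, where $Y$ always ranges over $1,2,4,\dots$. Each $f_Y$ is $1$-Lipschitz, and
$$
v=\ell_1(v)+\sum_Yf_Y(v),\qquad\sum_Y|f_Y(v)|\leqslant|v|,\qquad|f_Y(v)|\leqslant Y\mathbf 1_{\{|v|>Y\}} . \tag{4.2}
$$
For $0<\alpha<1$, splitting the sum at $Y=|x|^\alpha$ gives
$$
\sum_YY\min\{1,Y^{-1/\alpha}|x|\}\leqslant C_\alpha|x|^\alpha . \tag{4.3}
$$

By (4.2), the linearly growing function in (4.1) splits into pieces of height of order $Y$, all supported on the slab $|x_0|\leqslant1$. An all-pass filter preserves the law of $X$ and moves this slab. Averaging over a family of filters therefore lowers a piece without changing its mean. The filters we need have infinite length, so we truncate them and cancel the resulting bias exactly by reflecting zeros.

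All constants below depend only on $k$, $N$, and $g$.

**Proposition 4.1.** *Let $k$ be even and $N>k$. There is a $(k,N)$-kernel of order $\alpha=\bigl(1+\sqrt{1+8k/N}\bigr)/4$.*

*Proof.* We have $1/2<\alpha<1$ and $k/N=\alpha(2\alpha-1)$. Fix $Y$ and put
$$
F_Y(x)=f_Y(x_k-x_0)g(x_0),\qquad\varepsilon=Y^{-1/(\alpha N)}\leqslant1,\qquad M=\varepsilon^kY=Y^{2-2\alpha}\geqslant1 .
$$
We shall construct a bounded continuous function $G_Y$ such that
$$
\mathbf EG_Y(X)=\mathbf EF_Y(X),\qquad
|G_Y(x)|\leqslant CY\min\{1,Y^{-1/\alpha}|x|\}+CY^\alpha\mathbf 1_{\{Y\leqslant C|x|\}} . \tag{4.4}
$$

*Step 1. The filters.* For $x\in\mathbf R^{N+1}$, set $x_i=0$ when $i>N$, and let $(Sx)_i=x_{i+1}$. The matrix $S$ is nilpotent. For $0\leqslant a\leqslant\varepsilon$ and $0\leqslant j\leqslant N$, define
$$
(A_ax)_j=\sum_{i=j}^{N-1}a^{i-j}(x_i-ax_{i+1}),\qquad
(\widetilde B_ax)_j=\sum_{i=j}^{N-1}a^{i-j}(x_{i+1}-ax_i),
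$$
and let $B_a=(I-aS)^{-1}(S-aI)$.

The sequences $(X_i-aX_{i+1})$ and $(X_{i+1}-aX_i)$ have the same covariance $(1+a^2)\rho_m-a\rho_{m-1}-a\rho_{m+1}$ at lag $m$. Hence $A_aX$ and $\widetilde B_aX$ have the same law. Moreover,
$$
(A_ax)_j=x_j-a^{N-j}x_N,\qquad(\widetilde B_ax)_j=(B_ax)_j+a^{N-j+1}x_N .
$$
In the norm $\|x\|_\varepsilon=\max_j\varepsilon^j|x_j|$, this gives
$$
\|A_ax-x\|_\varepsilon\leqslant\varepsilon^N|x|,\qquad\|\widetilde B_ax-B_ax\|_\varepsilon\leqslant\varepsilon^N|x| . \tag{4.5}
$$

*Step 2. The weights.* For $0\leqslant s\leqslant1$, let
$$
\Gamma(s,x)=\varepsilon^2\bigl((S^2-I)(I-\varepsilon sS)^{-2}x\bigr)_0=\sum_{j=0}^N(j+1)s^j\varepsilon^{j+2}(x_{j+2}-x_j).
$$
This function is linear in $x$, and $|\Gamma(s,x)|\leqslant C\|x\|_\varepsilon$. Put
$$
\nu(x)=\int_0^1|\Gamma(s,x)|\,ds,\qquad W(s,x)=\frac{|\Gamma(s,x)|}{\nu(x)},\qquad F_Y(s,x)=W(s,x)F_Y(x),
$$
with $W=1$ when $\nu(x)=0$. Then $\int_0^1F_Y(s,x)\,ds=F_Y(x)$.

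All norms on the polynomials of degree at most $N$ are equivalent. Hence $W\leqslant C$ and $\varepsilon^{j+2}|x_{j+2}-x_j|\leqslant C\nu(x)$. Summing over $j=0,2,\dots,k-2$ gives $\varepsilon^k|x_k-x_0|\leqslant C\nu(x)$. Thus $\nu(x)\geqslant cM\geqslant c$ whenever $F_Y(x)\neq0$, and so
$$
|F_Y(s,x)|\leqslant CY\,\mathbf 1_{\{|x_0|\leqslant1,\ |x_k-x_0|>Y\}}\min\{1,|\Gamma(s,x)|/M\}. \tag{4.6}
$$

Since $\varepsilon^{-k}\leqslant Y$, we have $|F_Y(x)-F_Y(x')|\leqslant CY\|x-x'\|_\varepsilon$. If $F_Y(x)\ne0$, then also
$$
|W(s,x)-W(s,x')|\leqslant\frac{|\Gamma(s,x-x')|+W(s,x')\,\nu(x-x')}{\nu(x)}\leqslant C\|x-x'\|_\varepsilon .
$$
Consequently, for all $x$ and $x'$,
$$
|F_Y(s,x)-F_Y(s,x')|\leqslant CY\min\{1,\|x-x'\|_\varepsilon\}. \tag{4.7}
$$

*Step 3. The replacement.* Define
$$
G_Y(x)=F_Y(x)+\int_0^1\bigl[F_Y(s,\widetilde B_{\varepsilon s}x)-F_Y(s,A_{\varepsilon s}x)\bigr]\,ds .
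$$
By Step 1, $\mathbf EG_Y(X)=\mathbf EF_Y(X)$. By (4.5) and (4.7),
$$
|G_Y(x)|\leqslant CY\min\{1,Y^{-1/\alpha}|x|\}+\int_0^1|F_Y(s,B_{\varepsilon s}x)|\,ds . \tag{4.8}
$$
The last integral vanishes unless $Y\leqslant C|x|$, because $|B_ax|\leqslant C|x|$.

To estimate it, note that $\partial_aB_a=(S^2-I)(I-aS)^{-2}$ and $\partial_a^2B_a=2S(S^2-I)(I-aS)^{-3}$. Hence
$$
(1-a^2)\,\partial_a^2B_a-2a\,\partial_aB_a=2(S^2-I)(I-aS)^{-2}B_a .
$$
The polynomial $u(s)=(B_{\varepsilon s}x)_0$, of degree at most $N+1$, therefore satisfies
$$
(1-\varepsilon^2s^2)u''(s)-2\varepsilon^2s\,u'(s)=2\Gamma(s,B_{\varepsilon s}x).
$$
In particular, $|\Gamma(s,B_{\varepsilon s}x)|\leqslant|u'(s)|+|u''(s)|$. By Lemma 3.2(a), and trivially for $\lambda\leqslant1$,
$$
\operatorname{mes}\{s\in[0,1]\colon|u|\leqslant1,\ |u'|+|u''|\geqslant\lambda\}\leqslant C\lambda^{-1/2}.
$$
By (4.6), the integral in (4.8) is at most
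$$
\frac{CY}M\int_0^M\lambda^{-1/2}\,d\lambda\leqslant CYM^{-1/2}=CY^\alpha .
$$
This proves (4.4).

*Step 4. Summation.* Put
$$
F(x)=1+\ell_1(x_k-x_0)g(x_0)+\sum_YG_Y(x).
$$
By (4.3) and (4.4), the series converges locally uniformly and $\sum_Y|G_Y(x)|\leqslant C|x|^\alpha$. Dominated convergence, (4.2), and (4.1) give
$$
\mathbf EF(X)=1+\mathbf E(X_k-X_0)g(X_0)=\rho_k .
$$
Proposition 4.1 is proved.

The order in Proposition 4.1 approaches $1/2$ only as $N/k\to\infty$. To approach $1/2$ within a fixed window, we use filters with two parameters.

**Proposition 4.2.** *For every even $k$ there is a $(k,18k)$-kernel of order $1/2+1/(4k)$.*

*Proof.* Put $n=8k$. By stationarity, we may index the variables as $x=(x_i)_{|i|\leqslant9k}$. For a real Laurent polynomial $P=\sum_{|i|\leqslant9k}p_iz^i$, write $\langle P,x\rangle=\sum p_ix_i$. The notation $O(\eta)$ stands for a Laurent polynomial whose coefficients are at most $C\eta$ in modulus.

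For odd $j$ with $1\leqslant j<k$, let
$$
D_j=(z-z^{-1})(z^j-z^{-j}).
$$
These polynomials sum to $z^k+z^{-k}-2$. By (4.1),
$$
\sum_j\mathbf E\langle D_j,X\rangle g(X_0)=2\rho_k-2 . \tag{4.9}
$$
Fix $j$ and $Y$. Put $\varepsilon=Y^{-1/(4k)}$, so that $\varepsilon^n=Y^{-2}$. For $P$ with exponents in $[-n,n]$, define
$$
F_{j,Y}(P,x)=f_Y(\langle D_jP,x\rangle)\,g(\langle P,x\rangle).
$$

*Step 1. The filters.* For $(s,t)\in[0,1]^2$, let $r_\pm(w)$ be the Taylor polynomials of degree $n$ at $w=0$ of $\exp\{\pm(sw+tw^j)\}$. Their coefficients are polynomials in $s,t$ that do not depend on $Y$. Put
$$
P_0(z)=z^{-n}r_+(\varepsilon z)\,r_-(\varepsilon z),\qquad P_1(z)=r_+(\varepsilon z)\,r_-(\varepsilon/z).
$$
Both have exponents in $[-n,n]$, and $P_0(z)P_0(1/z)=P_1(z)P_1(1/z)$.

The covariance of $\langle P,X\rangle$ and $\langle P',X\rangle$ depends on $P$ and $P'$ only through the product $P(z)P'(1/z)$. Hence the Gaussian pairs $(\langle P_m,X\rangle,\langle D_jP_m,X\rangle)$, $m=0,1$, have the same law. It follows that the bounded continuous function
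$$
G_{j,Y}(x)=F_{j,Y}(z^{-n},x)+\int_0^1\!\!\int_0^1\bigl[F_{j,Y}(P_1,x)-F_{j,Y}(P_0,x)\bigr]\,ds\,dt
$$
satisfies
$$
\mathbf EG_{j,Y}(X)=\mathbf Ef_Y(\langle D_j,X\rangle)g(X_0). \tag{4.10}
$$

Since $r_+r_--1$ is divisible by $w^{n+1}$, we have $P_0=z^{-n}+O(Y^{-2})$. Therefore
$$
|G_{j,Y}(x)|\leqslant CY\min\{1,Y^{-2}|x|\}+CY\operatorname{mes}E, \tag{4.11}
$$
where
$$
E=\{(s,t)\in[0,1]^2\colon|\langle P_1,x\rangle|\leqslant1,\ |\langle D_jP_1,x\rangle|>Y\}.
$$

*Step 2. The measure of $E$.* We claim that
$$
Y\operatorname{mes}E\leqslant C|x|^{1/2}\,Y^{1/(4k)}\,\mathbf 1_{\{Y\leqslant C|x|\}} . \tag{4.12}
$$
Since $D_jP_1=O(1)$, the set $E$ is empty unless $Y\leqslant C|x|$, which we now assume. If $|x|>Y^2$, or if $Y$ is at most a fixed constant, then (4.12) follows from $\operatorname{mes}E\leqslant1$. So let $|x|\leqslant Y^2$, with $Y$ large.

Modulo $w^{n+1}$ we have
$$
\partial_sr_\pm\equiv\pm wr_\pm,\quad\partial_tr_\pm\equiv\pm w^jr_\pm,\quad
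\partial_s\partial_tr_\pm\equiv w^{j+1}r_\pm,\quad\partial_t^2r_\pm\equiv w^{2j}r_\pm .
$$
The product rule then gives
$$
\partial_s\partial_tP_1=\varepsilon^{j+1}D_jP_1+O(\varepsilon^n),\qquad\partial_t^2P_1=O(\varepsilon^{2j}).
$$
Let $u(s,t)=\langle P_1,x\rangle$, a polynomial of degree at most $2n$. On the unit square, $|u_{tt}|\leqslant C\varepsilon^{2j}|x|$.

Put $M=\varepsilon^{j+1}Y/2$. Since $j+1\leqslant k$, we have $M\geqslant Y^{3/4}/2$. Since $\varepsilon^n|x|\leqslant1$ and $Y$ is large, on $E$ we have
$$
|u|\leqslant1,\qquad|u_{st}|\geqslant2M-C\geqslant M .
$$
Lemma 3.2(b) yields
$$
Y\operatorname{mes}E\leqslant CY\Bigl(Y^{-1/2}+\frac{\varepsilon^j|x|^{1/2}}{\varepsilon^{j+1}Y}\Bigr)
=C\bigl(Y^{1/2}+|x|^{1/2}Y^{1/(4k)}\bigr).
$$
As $Y\leqslant C|x|$, this proves (4.12).

*Step 3. Summation.* Put
$$
F(x)=1+\frac12\sum_j\Bigl[\ell_1(\langle D_j,x\rangle)g(x_0)+\sum_YG_{j,Y}(x)\Bigr].
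$$
By (4.11), (4.12), and (4.3) with $\alpha=1/2$, the series converge locally uniformly, and
$$
\sum_Y|G_{j,Y}(x)|\leqslant C(1+|x|)^{1/2+1/(4k)} .
$$
Dominated convergence, (4.10), (4.2), and (4.9) give $\mathbf EF(X)=\rho_k$. Proposition 4.2 is proved, and with it Theorem 2.1.
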